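# Robust and efficient tests in GLM with random design under covariate-blind contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for regression coefficients in a generalized linear model (GLM) with random covariates. An adversary inspects all the responses and rewrites as many as it likes, but does not see the covariates. We construct a single test that uses no knowledge of the response family, the design distribution or the contamination. Its level exceeds the nominal level by $O(n^{-1/4})$, uniformly over all such adversaries. It detects alternatives at distance $n^{-1/2}$ whenever the altered fraction is below $1-\max_yP(Y=y)$, and no test can do so above this threshold. For normal and Poisson responses its power attains the local maximin bound. For a normal design it loses no local power to the classical Wald test on pure data.

## 1 Introduction

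A robust test should keep its level and its power when part of the data is wrong, and should give up little when none of it is. In GLMs the usual guarantees concern a contaminated fraction of order $n^{-1/2}$, and they are paid for in efficiency (Heritier and Ronchetti, 1994; Cantoni and Ronchetti, 2001). Basu et al. (2018) developed such a theory for random designs, using the minimum density power divergence estimator (MDPDE). They explored fixed contamination fractions by simulation and left the theory of breakdown open. In their first experiment the outliers are created without reference to the covariates. We show that this property alone, in a random design, permits much stronger guarantees.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The vector $X=(Z,W)\in\mathbb R^r\times\mathbb R^{k-r}$, $1\le r<k$, has an unknown distribution $G$. Given $X$, the response has density
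$$f(y,T)=\exp\{yT-b(T)\},\qquad T=\beta_0+\theta^TZ+\gamma^TW,\tag{1}$$
with respect to a measure $\nu$. A dispersion parameter, known or not, is absorbed into $T$, $b$ and $\nu$. We test
$$H_0:\theta=0$$
at level $\alpha_0$. Every homogeneous linear hypothesis on the slopes with $r<k$ restrictions has this form in suitable coordinates.

The statistician observes $(X_i,\tilde Y_i)$, where
$$(\tilde Y_1,\dots,\tilde Y_n)=A_n(Y_1,\dots,Y_n,\xi)\in[-\infty,\infty]^n\tag{2}$$
and $\xi$ is independent of the sample. We call this *blind contamination*. The measurable map $A_n$ is arbitrary, and may be chosen with knowledge of $G$, the parameters and the test. It has *budget* $\epsilon$ if it changes at most $\epsilon n$ responses. Examples are nondifferential outcome error, shuffled records, outcome-dependent missingness, and deliberate tampering by a blinded assessor. The observed pairs need not be independent or identically distributed.

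The randomness of the design is essential here. Suppose the adversary knows the covariates, as it would know a fixed design. It can couple each $Y_i$ with a draw from $f(\cdot,T_i+d^TZ_i/\sqrt n)$, and so turn the null hypothesis into a contiguous alternative with $O_P(\sqrt n)$ changes. No valid test then has local power above its level.

This obstruction is reflected in the known minimax rates. In the Gaussian linear model, arbitrary contamination costs an error of order $\epsilon$ (Gao, 2020). Covariate-dependent contamination of a fixed fraction of the responses allows only a logarithmic rate (Diakonikolas et al., 2026). Consistent estimation and root-$n$ inference are available in the linear model when the errors are additive and chosen without sight of the data (Bhatia et al., 2017; d'Orsi et al., 2021; Xie et al., 2025). Sign-flipping tests in GLMs tolerate a wrong variance but require a correct mean (Hemerik et al., 2020).

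If the responses pass independently through one fixed error mechanism, the data follow a single-index model. The direction of the slopes can then be estimated under a linearity condition on the design (Li and Duan, 1989), under stochastic monotonicity of the errors (Abrevaya and Hausman, 1999), or by semiparametric smoothing (Delecroix et al., 2003; Ma and Zhu, 2013). These results do not cover mechanisms that depend on $n$ and on the whole response vector.

The purpose of this paper is to construct one test with the following properties, under conditions stated below.

1. **Level.** A finite-sample bound holds for every design and every blind contamination, with no budget (Theorem 5).
2. **Breakdown.** The test has power against contiguous alternatives for every budget below
$$\epsilon^*=1-\max_yP(Y=y),$$
and no test has such power above $\epsilon^*$ (Corollary 9). For continuous responses, $\epsilon^*=1$.
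3. **Efficiency.** The test adapts to the information that the adversary leaves in the data (Theorem 7). Its power is locally maximin for normal and Poisson responses, and for every family if $E[X\mid T]$ is affine (Theorem 8). In the affine case it matches the classical Wald test on pure data.

Several ingredients are borrowed. Permutation within bins, its Hellinger analysis and the use of two bin widths come from Kim et al. (2022). Screening a nuisance parameter before maximizing a p-value is due to Berger and Boos (1994). The form of the efficient score is the one known for single-index models. What is new is the analysis under (2), which replaces an arbitrary adversary by a random but smooth single-index model, together with the resulting sharp bounds.

Section 2 develops this reduction. Section 3 defines the test and studies it under the null hypothesis. Section 4 treats power, optimality and breakdown. Section 5 considers Poisson regression, and Section 6 concludes.

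## 2 Properties of Blind Contamination under Random Design

Expectations in this section are taken under $H_0$. Put $u_0=\gamma/|\gamma|$, $s=Y-b'(T)$ and $f_0(y)=Ef(y,T)$. The letter $C$ denotes a generic constant. The asymptotic results use the following conditions.

- **(A1)** $b$ is finite on $\mathbb R$ and $0<b''(t)\le Ce^{C|t|}$.
- **(A2)** $\gamma\ne0$, $W$ has a bounded density, and $Ee^{c|X|}<\infty$ for every $c$.
- **(A3)** For some $\kappa\in(0,1]$, the functions $\mu(u,z)=E[X\mid u^TW=z]$, $|u|=1$, have versions satisfying
$$|\mu(u,z)-\mu(u_0,z')|\le Ce^{C|z|}(|u-u_0|+|z-z'|)^\kappa$$
whenever $|u-u_0|+|z-z'|\le1/C$.
- **(A4)** $\operatorname{Cov}(X\mid T)$ has rank $k-1$ with positive probability.

Condition (A1) covers normal, Poisson and logistic regression. If $\gamma\neq0$, the others hold for every nonsingular normal design. They also allow $Z$ to be discrete. For a unit vector $u$, write
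$$\mathcal E_u=\mathbb R^r\times u^\perp,\qquad \mathcal E_u'=\{0\}\times u^\perp .$$

### 2.1 Information Retained after Contamination

A Markov kernel $K$ from $\mathbb R$ to $[-\infty,\infty]$ defines a *memoryless* contamination, in which the $\tilde Y_i\sim K(Y_i,\cdot)$ are drawn independently. We identify $K$ with the joint law of $(Y,\tilde Y)$. The set of all kernels is then compact under weak convergence. Call $K$ *informative* if $Y$ and $\tilde Y$ are dependent, and put $\mathcal K_\epsilon=\{K:P(\tilde Y\ne Y)\le\epsilon\}$.

Define $\ell_K=E[s\mid T,\tilde Y]$, $i_K(t)=E[\ell_K^2\mid T=t]$, and
$$\Gamma(K)=E[\operatorname{Cov}(X\mid T)\,i_K(T)],\qquad d^TI(K)d=\min_c\,(d,c)^T\Gamma(K)(d,c).$$

For continuous $\psi$ on $[-\infty,\infty]$, let $g_\psi(t)=E[\psi(\tilde Y)f(Y,t)/f_0(Y)]$. This is the regression of $\psi(\tilde Y)$ on $T$. It is analytic, and $g_\psi'(t)=E[\psi(\tilde Y)\ell_K\mid T=t]$. Since continuous functions are dense in $L^2$,
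$$i_K(t)=\sup_\psi\{2g_\psi'(t)-g_{\psi^2}(t)\}.\tag{3}$$
In particular, $i_K(t)$ is convex in $K$.

**Lemma 1.** *Assume (A1), (A2) and (A4).*

*(i) $\mathcal K_\epsilon$ is closed, and all its members are informative if $\epsilon<\epsilon^*$.*

*(ii) If $K$ is informative, some $g_\psi$ is nonconstant and $\Gamma(K)$ is positive definite on $\mathcal E_{u_0}$. On informative kernels, $d^TI(K)d$ is lower semicontinuous in $(K,d)$ and positive for $d\ne0$.*

*(iii) If $E[X\mid T]$ is affine, $I(K)$ is the efficient information for $\theta$ in the parametric model where $f$, $G$ and $K$ are known.*

**Proof.** (i) The diagonal is closed, so the portmanteau theorem shows that $\mathcal K_\epsilon$ is closed. Independence implies $P(\tilde Y=Y)\le\max_yP(Y=y)$.

(ii) If every $g_\psi$ were constant, completeness of the exponential family would make every $E[\psi(\tilde Y)\mid Y]$ constant, which means independence. Hence some $g_\psi'$ vanishes only on a discrete set. As $T$ has a density, $i_K(T)>0$ almost surely, and (A4) gives positive definiteness.

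The law of $Y$ is fixed, so $g_\psi(t)$ and $g_\psi'(t)$ are continuous in $K$. By (3) and Fatou's lemma, $v^T\Gamma(K)v$ is lower semicontinuous in $(K,v)$. It is therefore uniformly coercive on $\mathcal E_{u_0}$ near an informative kernel. The minimum defining $I(K)$ may be taken over $c\perp u_0$, and the remaining claims follow.

(iii) The parametric information is $\min_{c_0,c}E[(c_0+d^TZ+c^TW)^2i_K(T)]$. Split the conditional second moment given $T$ into a variance and a squared mean. Changing $c_0$ and adding a multiple of $\gamma$ to $c$ removes the mean and leaves the variance unchanged. ∎

For a general blind contamination, let $\pi_n$ be the empirical law of the pairs $(Y_i,\tilde Y_i)$. We shall assume:

- **(B)** There is a closed set $\mathcal K$ of informative kernels such that the Prokhorov distance from $\pi_n$ to $\mathcal K$ tends to zero in probability.

This holds with $\mathcal K=\{K\}$ for an informative memoryless contamination. It holds with $\mathcal K=\mathcal K_\epsilon$ for *every* sequence of adversaries with budget $\epsilon<\epsilon^*$. Indeed, the first marginal of $\pi_n$ converges, and every limit point gives mass at least $1-\epsilon$ to the diagonal.

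### 2.2 Conditioning on the Responses

Assume (A1)–(A4). Multiply the latent responses by $|\gamma|$ and replace $b(t)$ by $b(\beta_0+|\gamma|t)$. This preserves (A1), blindness, the observed data and the noncentrality parameters below. In this subsection and in the proofs of Theorems 6 and 7 we may therefore take $T=u_0^TW$. Put $m(t)=\mu(u_0,t)$.

Divide the observed responses into $L=\lceil\log n\rceil$ classes by
$$J_i=\max\{1,\lceil L\Phi(\tilde Y_i)\rceil\},\tag{4}$$
where $\Phi$ is the standard normal distribution function. Let $\mathcal F=\sigma(Y_1,\dots,Y_n,\xi)$. Given $\mathcal F$, the $J_i$ are fixed, whereas the $X_i$ are **independent**, with laws $f(Y_i,T(x))G(dx)/f_0(Y_i)$.

Write $P_n$ for an average over the sample, and $\bar P$ for the conditional expectation given $\mathcal F$ of the empirical law of $(X_i,Y_i,J_i)$. For nonempty classes define
$$q_j(t)=\frac1n\sum_{i:J_i=j}\frac{f(Y_i,t)}{f_0(Y_i)},\qquad \rho=\sum_jq_j,\qquad p_j=\frac{q_j}\rho,\qquad a(t,j)=\frac{p_j'(t)}{p_j(t)} .$$
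Under $\bar P$, the pair $(X,J)$ has law $q_j(T(x))G(dx)$. Writing $a=a(T,J)$, we have
$$\bar P(J=j\mid X)=p_j(T),\qquad \bar P[a\mid X]=0,\qquad \bar P[s\mid X,J]=a+\frac{\rho'}{\rho}(T).\tag{5}$$

**Orders of magnitude.** The variables $e^{|X|}$ and $Y$ have moments of all orders. Choose a nonrandom $\Lambda=n^{o(1)}$, $\Lambda\ge\log n$, with $P(e^{|X|}+|Y|>\Lambda)\le n^{-4}$. Put $\mathcal X=\{x:|x|\le\log\Lambda\}$. With probability tending to one, all $X_i\in\mathcal X$ and all $|Y_i|\le\Lambda$.

We write $U\lesssim V$, or $U=\tilde O(V)$, if for some $C$ the inequality $|U|\le\Lambda^CV$ holds with probability tending to one, simultaneously for all indices concerned.

On $|t|\le\log\Lambda+1$, differentiation of (1) gives $|q_j'|+|q_j''|\lesssim q_j$. Together with (A3), this yields on the same interval
$$|a|+|\partial_ta|+|p_j'|+|p_j''|+|m|\lesssim1.\tag{6}$$
For any $n^{O(1)}$ functions $g\lesssim1$ determined by $\mathcal F$, the conditional Bernstein inequality gives
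$$(P_n-\bar P)g\lesssim(\bar Pg^2/n)^{1/2}+1/n.\tag{7}$$

Let $E_G$ integrate over $X\sim G$ only. Cut $\mathcal X$ into $\tilde O(n^{1/4})$ slabs on which $T$ varies by at most $n^{-1/4}$. The $\bar P$-mass and the $G$-mass of a slab are both within $\tilde O(n^{-1/2})$ of its empirical mass. On a slab, $\rho$ varies by a factor $1+\tilde O(n^{-1/4})$. Summing over the slabs,
$$E_G[1_{\mathcal X}|\rho(T)-1|]\lesssim n^{-1/4}.\tag{8}$$

**The central statistic.** Define
$$\zeta=1_{\mathcal X}(X)\,(X-m(T))\,a,\qquad \Delta_n=\sqrt n(P_n-\bar P)\zeta,\qquad \Gamma_n=\bar P\zeta\zeta^T.$$
The vector $X_i-m(T_i)$ is centred given $T_i$ and $\mathcal F$. Replacing $1_{\mathcal X}$ by $1\{|T|\le\log\Lambda\}$ in the next display costs at most $\Lambda^C\bar P[(1+|X|)1_{\mathcal X^c}]$, which is $\tilde O(1/n)$ by Markov's inequality. Hence
$$\frac1n\sum_i|E[\zeta_i\mid\mathcal F]|\lesssim\frac1n,\qquad \bar P[\zeta a]\lesssim\frac1n,\qquad \bar P[\zeta aX^T]-\Gamma_n=\bar P[\zeta a\,m(T)^T]\lesssim\frac1n.\tag{9}$$
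Also $\Gamma_n(0,u_0)=0$, and (5) gives $\operatorname{tr}\Gamma_n\le\bar P[|X-m(T)|^2s^2]=O_P(1)$.

**Lemma 2.** *Under (B) there are random variables $\sigma_n$, bounded away from zero in probability, with the following properties.*

*(i) $v^T\Gamma_nv\ge\sigma_n|v|^2$ for $v\in\mathcal E_{u_0}$.*

*(ii) For each $d$, $\ \min_c(d,c)^T\Gamma_n(d,c)\ge\inf_{K\in\mathcal K}d^TI(K)d-o_P(1)$.*

*(iii) For all unit vectors $u$ with $u^Tu_0\ge0$ and all measurable $\varphi_j$,*
$$\sum_jE_G\big[1_{\mathcal X}|p_j(T)-\varphi_j(u^TW)|\big]\ge\sigma_n|u-u_0|.$$

**Proof.** By passing to subsequences we may suppose that the convergence in (B) is almost sure. Fix an outcome for which the strong law also holds for the continuous, integrable functions
$$F_R(y)=\sup_{|t|\le R}\frac{f(y,t)+|\partial_tf(y,t)|}{f_0(y)},\qquad R=1,2,\dots$$
By compactness it suffices to prove the corresponding bounds on lower limits along any subsequence with $\pi_n\to K\in\mathcal K$. Each $F_R$ is then uniformly integrable under the $\pi_n$.

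For continuous $\psi$, let $\psi_j$ be its value at a point of class $j$. The oscillation of $\psi$ within classes tends to zero. Thus $\sum_j\psi_jq_j\to g_\psi$ locally uniformly, together with the first derivative. Taking $\psi=1$ gives $\rho\to1$ and $\rho'\to0$, so the same convergence holds for $\sum_j\psi_jp_j$. Now
$$\sum_jp_j(t)a(t,j)^2\ge2\sum_j\psi_jp_j'(t)-\sum_j\psi_j^2p_j(t),$$
so by (3) the left side has lower limit at least $i_K(t)$. Fatou's lemma gives $\liminf v_n^T\Gamma_nv_n\ge v^T\Gamma(K)v$ whenever $v_n\to v$. With Lemma 1 this proves (i). It also proves (ii), because by (i) the quadratic form diverges along unbounded sequences $c_n\perp u_0$.

For (iii), choose $0\le\psi\le1$ with $g_\psi$ nonconstant. Choose a compact interval $I_0$ on which $g_\psi'\ne0$, and a radius $R$, such that $A=\{T\in I_0,|X|\le R\}$ has positive probability. Eventually the derivative of $g_n=\sum_j\psi_jp_j$ is bounded away from zero on $I_0$.

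Consider a line parallel to the component of $u_0$ orthogonal to $u$. Along it $u^TW$ is constant, while $T$ changes at rate at least $|u-u_0|/\sqrt2$. By Fubini's theorem and the bounded density of $W$, every $\varphi$ satisfies
$$G\big(A\cap\{|g_n(T)-\varphi(u^TW)|\le z\}\big)\le Cz/|u-u_0|.$$
Take $\varphi=\sum_j\psi_j\varphi_j$ and $z=G(A)|u-u_0|/(2C)$. The sum in (iii) is then at least $zG(A)/2$. ∎

**Cells.** Put $h=n^{-3/4}$. For a unit vector $u$ let
$$\tau=\tau_u(X)=h\lfloor u^TW/h\rfloor,\qquad \delta=|u-u_0|+n^{-1/2}.$$
The level sets of $\tau$ are called *cells*. Write $E_ug=E_G[g\mid\tau,\ X\in\mathcal X]$. On $\mathcal X$ we have $T-\tau=(u_0-u)^TW+O(h)\lesssim\delta$.

**Lemma 3.** *Let $\delta\le n^{-1/20}$. Let $g(x)$ be nonrandom with $g\lesssim1$ on $\mathcal X$, and let $e_1,\dots,e_n$ be determined by $\mathcal F$ and $\tau_1,\dots,\tau_n$. Then*
$$P_n[(g-E_ug)e]\lesssim\delta\,(P_ne^2)^{1/2},$$
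*simultaneously for any $n^{O(1)}$ prescribed choices of $(u,g,e)$.*

**Proof.** Work conditionally on all $X_i\in\mathcal X$. Let $P^u$ be the law under which $Y_i$ has density $f(\cdot,\tau_i)$, with the same adversary. Under $P^u$, given $\mathcal F$ and the $\tau_i$, the variables $g(X_i)-E_ug(X_i)$ are independent and centred. By Hoeffding's inequality, the event
$$|P_n[(g-E_ug)e]|>2z\sup_{\mathcal X}|g|\,(P_ne^2/n)^{1/2}$$
has $P^u$-probability at most $2e^{-z^2/2}$.

Given the covariates, the second moment of $dP/dP^u$ under $P^u$ is
$$\prod_i\exp\{b(2T_i-\tau_i)-2b(T_i)+b(\tau_i)\}\le\exp(\Lambda^Cn\delta^2).$$
Take $z=\Lambda^{C+1}\sqrt n\,\delta$ and apply the Cauchy–Schwarz inequality. Since $n\delta^2\ge1$ and $\Lambda\ge\log n$, the $P$-probability of the event decays faster than every power of $n$. ∎

## 3 Test Statistics for the Composite Hypothesis

Fix a unit vector $u$, and let a bar over a sample quantity denote its average within the cell. Group consecutive cells into *blocks* according to $\lfloor\tau/H\rfloor$, where $H=h\lceil n^{23/32}\rceil\sim n^{-1/32}$. For a block $B$, let $\tau_B$ be the sample mean of $\tau$ in $B$, and put
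$$P_B=P_n1_B,\qquad P_{Bj}=P_n[1_B1_{J=j}],$$
$$V_B=P_n[1_B(\tau-\tau_B)^2],\qquad C_{Bj}=P_n[1_B(\tau-\tau_B)1_{J=j}].$$
An observation in block $B$ and class $j$ receives the estimated score
$$\hat a=\frac{P_BC_{Bj}}{V_BP_{Bj}}\quad\text{if }V_B\ge H^{13/4}\text{ and }P_{Bj}\ge H^{5/4},\tag{10}$$
and $\hat a=0$ otherwise. This is a local least squares slope divided by a local frequency.

Define
$$M(u)=\sup_{A,j}\Big|\sqrt n\,P_n\big[(1_A(W)-\overline{1_A(W)})1_{J=j}\big]\Big|,\qquad S(u)=\sqrt n\,P_n[(X-\bar X)\hat a],$$
where $A$ ranges over half-spaces.

All permutations below act on the $X_i$ within cells and leave the responses fixed. They do not change $\hat a$. The permutation distribution of $S(u)$ has mean zero and covariance
$$\hat\Gamma(u)=P_n[(\hat a-\bar{\hat a})^2\hat\Sigma],$$
where $\hat\Sigma$ is the unbiased sample covariance of $X$ in the cell, taken as zero for a singleton. Finally, put
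$$\mathcal D(\mathcal E)=\sup_{v\in\mathcal E}\{2v^TS(u)-v^T\hat\Gamma(u)v\},\qquad Q(u)=\mathcal D(\mathcal E_u)-\mathcal D(\mathcal E_u').\tag{11}$$
The suprema are finite because $S(u)$ lies in the range of $\hat\Gamma(u)$. The statistic $Q(u)$ is the usual quadratic form in the $Z$-part of a score, after projecting out the nuisance part.

**Definition 4.** Let $\mathcal U_n$ be a $1/n$-net of the unit sphere of $\mathbb R^{k-r}$ with at most $(3n)^{k-r}$ points. *Retain* $u\in\mathcal U_n$ if the permutation p-values of $M(u)$ and $|S(u)|$ both exceed $1/n$. Reject $H_0$ if the permutation p-value of $Q(u)$ is at most $\alpha_0$ for every retained $u$.

The first result needs none of (A1)–(A4) or (B). It allows any link function and does not require an exponential family.

**Theorem 5.** *Let $f(y,t)$ be any family of densities such that $\sqrt{f(y,t)}$ is absolutely continuous in $t$, with Fisher information $i(t)$. For every $n\ge2$, every $G$, every null parameter and every blind contamination,*
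$$P(\text{reject})\le\alpha_0+\frac2n+\frac12\Big\{nE\Big[D^2\sup_{|t-T|\le D}i(t)\Big]\Big\}^{1/2},\qquad D=|\gamma|\Big(h+\frac{|W|}n\Big).$$
*Under (A1) and the moment condition in (A2), the right side is $\alpha_0+O(n^{-1/4})$.*

**Proof.** Choose $u_*\in\mathcal U_n$ within $1/n$ of $\gamma/|\gamma|$, or arbitrarily if $\gamma=0$. Let $T^\circ=\beta_0+|\gamma|\tau_{u_*}(X)$, so that $|T-T^\circ|\le D$.

Suppose first that the responses are generated with $T^\circ$ in place of $T$. Given the cell labels, the responses and $\xi$, the covariates are independent, and identically distributed within each cell. The three p-values at $u_*$ are therefore valid. Rejection requires one of them to be at or below its threshold, so it has probability at most $\alpha_0+2/n$.

Next,
$$\int\big(\sqrt{f(y,T)}-\sqrt{f(y,T^\circ)}\big)^2d\nu\le\tfrac14D^2\sup_{|t-T|\le D}i(t).$$
The total variation distance between the two laws of the uncontaminated sample is at most the square root of $n$ times the expectation of the left side. Applying the same adversary and the same test to both cannot increase this distance. ∎

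Let $Q_n$ be defined by (11) with $(S(u),\hat\Gamma(u),u)$ replaced by $(\Delta_n,\Gamma_n,u_0)$.

**Theorem 6.** *Assume (A1)–(A4) and (B). Under $H_0$, uniformly over the retained $u$, we have $Q(u)=Q_n+o_P(1)$, and the permutation distribution of $Q(u)$ converges in probability to $\chi_r^2$.*

**Proof.** Replacing $u$ by $-u$ almost surely leaves the p-values and $Q(u)$ unchanged. We may therefore assume $u^Tu_0\ge0$. Below, $\eta>0$ is a constant that may decrease from line to line.

We use three standard facts.

- **(a)** If a transposition within a cell changes a statistic of $N$ observations by at most $z$, its permutation distribution is sub-Gaussian about its mean with variance factor $Nz^2$. This is Azuma's inequality for the martingale that reveals the permutation one position at a time.
- **(b)** Only $\tilde O(1/h)$ cells meet $\mathcal X$. Each has empirical mass $\tilde O(h)$, by the bounded density of $W$ and Bernstein's inequality.
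- **(c)** Given the cell labels and the event that all $X_i\in\mathcal X$, the $N$ covariates in a cell are independent and identically distributed. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, their empirical distribution function of $T$ and their covariance $\hat\Sigma$ have errors $\tilde O(N^{-1/2})$. By (b), $P_nN^{-1/2}\lesssim(nh)^{-1/2}=n^{-1/8}$.

*Step 1: retained directions are close to $u_0$.* Half-spaces cut out $n^{O(1)}$ subsets of the sample. By (a), every retained $u$ has $M(u)\lesssim1$.

By (6), $g=p_j(T)$ is on $\mathcal X$ a constant plus a signed mixture of half-space indicators, with total weight $\tilde O(1)$. Thus $P_n[(g-\bar g)1_{J=j}]\lesssim n^{-1/2}$. By (c), replacing $\bar g$ by $E_ug$ costs $\tilde O(n^{-1/8})$. Applying (7), (5) and (8) in turn gives
$$E_G[1_{\mathcal X}(g-E_ug)^2]=E_G[1_{\mathcal X}(g-E_ug)g]\lesssim n^{-1/8}.$$
Lemma 2(iii) now yields $\delta\lesssim n^{-1/16}\lesssim H^2$. Steps 2 and 3 are carried out uniformly over the nonrandom set of $u\in\mathcal U_n$ with $\delta\le\Lambda^CH^2$.

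*Step 2: the scores are estimated accurately.* Let $t_B$ be the left endpoint of block $B$. By (5) and (7), replacing $1_{J=j}$ by $p_j(T)$ in $P_n[1_B1_{J=j}]$ and $P_n[1_B(\tau-t_B)1_{J=j}]$ costs $\tilde O(n^{-1/2})$. On $B\cap\mathcal X$,
$$p_j(T)=p_j(t_B)+p_j'(t_B)(\tau-t_B)+\tilde O(H^2).$$
Since $P_B\lesssim H$, we obtain
$$C_{Bj}=V_Bp_j'(t_B)+\tilde O(H^4),\qquad P_{Bj}=P_Bp_j(t_B)+\tilde O(H^2).$$
As $V_B\lesssim H^3$, it follows that
$$P_BC_{Bj}=V_BP_{Bj}\,a(t_B,j)+\tilde O(H^5).$$
Put $a_u=a(\tau,J)$. Wherever the two thresholds in (10) are met, $\hat a=a_u+\tilde O(H^{1/2})$. In particular, $\hat a\lesssim1$ everywhere.

The observations with $P_{Bj}<H^{5/4}$ have total mass $\tilde O(H^{1/4})$. By (b) and Chebyshev's inequality, $P_B\lesssim z+V_B/z^2$ for $z\ge h$. Taking $z=H^{13/12}$ shows that the blocks with $V_B<H^{13/4}$ have total mass $\tilde O(H^{1/12})$. Hence $P_n(\hat a-a_u)^2\lesssim H^{1/12}$.

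By (5), $a1_{\mathcal X}$ has $\bar P$-integral zero over each cell. Summing (7) over the cells gives $P_n|\bar a|\lesssim n^{-1/8}$. Moreover $a_u-a\lesssim\delta$ on $\mathcal X$, and cell averaging is a contraction in $L^2(P_n)$. Therefore
$$e=\hat a-\bar{\hat a}-a_u\qquad\text{satisfies}\qquad P_ne^2\lesssim H^{1/12}.\tag{12}$$

*Step 3: linear expansion.* Let $\zeta_u=1_{\mathcal X}(X-E_uX)a_u$. The weights $e$ are determined by $\mathcal F$ and the cell labels, so Lemma 3 and (12) give
$$n^{-1/2}S(u)=P_n[(X-E_uX)(\hat a-\bar{\hat a})]=P_n\zeta_u+\tilde O(\delta n^{-\eta}).$$

By (A3), on each cell meeting $\mathcal X$ we have $E_G[X\mid\tau]-m(\tau)\lesssim\delta^\kappa$. Also $m(\tau)-m(T)\lesssim\delta^\kappa$ on $\mathcal X$. Restricting the cell means to $\mathcal X$ costs $\tilde O(1/n)$ in $L^1(G)$. Hence $E_G[1_{\mathcal X}|E_uX-m(T)|]\lesssim\delta^\kappa$. With (6) and (8), this gives
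$$\bar P|\zeta_u-\zeta|^2\lesssim n^{-\eta}.\tag{13}$$
By (7), it follows that $\sqrt n(P_n-\bar P)\zeta_u=\Delta_n+\tilde O(n^{-\eta})$.

It remains to evaluate $\bar P\zeta_u$. Since $\sum_ja(\tau,j)p_j(\tau)=0$, Taylor's formula gives on $\mathcal X$
$$\sum_ja(\tau,j)p_j(T)=(T-\tau)\sum_ja(\tau,j)a(T,j)p_j(T)+\tilde O(\delta^2).$$
Using (13), (9) and $h\le\delta n^{-1/4}$, we get
$$\bar P\zeta_u=\bar P[\zeta_u\,a\,(T-\tau)]+\tilde O(\delta^2)=\Gamma_n(0,u_0-u)+\tilde O(\delta n^{-\eta}).$$
Altogether,
$$S(u)=\Delta_n+\sqrt n\,\Gamma_n(0,u_0-u)+\tilde O(\sqrt n\,\delta\,n^{-\eta}).\tag{14}$$

*Step 4: retained directions are within $\tilde O(n^{-1/2})$.* By (a), every retained $u$ has $S(u)\lesssim1$. By (7), $\Delta_n\lesssim1$. The component of $u_0-u$ orthogonal to $u_0$ has length at least $|u-u_0|/\sqrt2$. Lemma 2(i) and (14) therefore give $\sqrt n\,\delta\lesssim1+\sqrt n\,\delta\,n^{-\eta}$, and so $\delta\lesssim n^{-1/2}$. Since $\Gamma_n(0,u_0)=0$,
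$$S(u)=\Delta_n+\Gamma_nv_u+\tilde O(n^{-\eta}),\qquad v_u\in\mathcal E_{u_0}',\quad v_u\lesssim1.\tag{15}$$

*Step 5: the quadratic form.* Let $g=(X-E_uX)(X-E_uX)^T$. By (c) and (12), $\hat\Gamma(u)=P_n[a_u^2E_ug]+\tilde O(n^{-\eta})$. Lemma 3 allows us to replace $E_ug$ by $g$. Then (7) and (13) give
$$\hat\Gamma(u)=\Gamma_n+\tilde O(n^{-\eta}).$$

The spaces $\mathcal E_u$ and $\mathcal E_u'$ differ from those at $u_0$ by a rotation of size $\tilde O(n^{-1/2})$. By Lemma 2(i) and (15), $Q(u)$ is therefore within $\tilde O(n^{-\eta})$ of the form (11) evaluated at $(\Delta_n+\Gamma_nv_u,\Gamma_n,u_0)$. The shift $\Gamma_nv_u$ adds $2v_u^T\Delta_n+v_u^T\Gamma_nv_u$ to both suprema in (11), so it cancels. Thus $Q(u)=Q_n+o_P(1)$.

Under permutation, $S(u)$ is a sum of independent centred contributions from the cells. By (a), a cell of size $N$ contributes a fourth moment $\tilde O(N^2/n^2)$. By (b), these moments sum to $\tilde O(h)$. The covariance is bounded below on $\mathcal E_u$, so Lyapunov's theorem applies along any sequence of retained $u$. Finally, $Q(u)$ is the squared length of an $r$-dimensional orthogonal projection of the standardized $\mathcal E_u$-component of $S(u)$. ∎

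## 4 Robustness of the Proposed Test

### 4.1 Power under Contamination

Consider the contiguous alternatives
$$H_{1,n}:\quad(\beta_0,0,\gamma)+n^{-1/2}(c_0,d,c).\tag{16}$$
Write $\Pi(\varrho)=P(\chi_r^2(\varrho)>\chi^2_{r,\alpha_0})$, where $\varrho$ is the noncentrality parameter.

**Theorem 7.** *Assume (A1)–(A4) and (B). Under (16),*
$$\liminf_{n\to\infty}P(\text{reject})\ \ge\ \Pi\Big(\inf_{K\in\mathcal K}d^TI(K)d\Big).$$
*Under $H_0$, the rejection probability converges to $\alpha_0$.*

**Proof.** Put $v=(d,c)$ and $l=1_{\mathcal X}(c_0+v^TX)s$. The uncontaminated model is locally asymptotically normal. Thus the laws of the sample and $\xi$ under $H_0$ and $H_{1,n}$ are mutually contiguous. Their log likelihood ratio is $R_n+U_n+o_P(1)$, where
$$R_n=\sqrt n\,\bar Pl-\tfrac12El^2,\qquad U_n=\sqrt n(P_n-\bar P)l.$$
The variable $R_n$ is $\mathcal F$-measurable. It is tight, since $\sqrt n\,\bar Pl$ has mean zero and variance at most $El^2$.

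Given $\mathcal F$, the vector $(\Delta_n,U_n)$ is a sum of independent centred terms of size $\tilde O(n^{-1/2})$. Its conditional covariance $\Omega_n$ is tight. By (5) and (9),
$$\operatorname{Cov}(\Delta_n\mid\mathcal F)=\Gamma_n+o_P(1),\qquad \operatorname{Cov}(\Delta_n,U_n\mid\mathcal F)=\Gamma_nv+o_P(1).$$

Pass to a subsequence along which $(R_n,\Omega_n)$ converges in law to $(R,\Omega)$, and let $\Gamma$ be the leading block of $\Omega$. The conditional Lindeberg theorem gives joint convergence of $(\Delta_n,U_n)$ to a vector $(\Delta,U)$ that is $N(0,\Omega)$ given $(R,\Omega)$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $H_{1,n}$ is obtained by tilting with $e^{R+U}$. Conditionally on $(R,\Omega)$, this makes $\Delta\sim N(\Gamma v,\Gamma)$. By Lemma 2(i), $\Gamma$ is almost surely positive definite on $\mathcal E_{u_0}$. Hence $Q_n$ converges to a mixture of $\chi_r^2(\varrho)$ laws, and by Lemma 2(ii),
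$$\varrho=\min_{c'}(d,c')^T\Gamma(d,c')\ge\inf_{K\in\mathcal K}d^TI(K)d.$$
Theorem 6 remains valid under $H_{1,n}$ by contiguity, and the power bound follows. For $(c_0,d,c)=0$ it gives the lower bound $\alpha_0$, and Theorem 5 gives the matching upper bound. ∎

If $E[X\mid T]$ is affine, Lemma 1(iii) shows that the test does as well as a parametric Wald test that is told $f$ and $K$. Taking $K$ to be the identity gives full efficiency on pure data.

### 4.2 Optimality and Breakdown

Given $K$ and $0<\lambda<1$, let $\varpi$ be the null distribution of $\tilde Y$, and put $K_\lambda(y,\cdot)=(1-\lambda)K(y,\cdot)+\lambda\varpi$.

**Theorem 8.** *Assume (A1), (A2) and (A4). Suppose that the responses are normal or Poisson, or that $E[X\mid T]$ is affine. Let $K$ be informative, $0<\lambda<1$ and $\varrho>0$.*

*Consider any sequence of tests with asymptotic level at most $\alpha_0$ at the given null parameter under the memoryless contamination $K_\lambda$. Then there are an alternative (16) with $d^TI(K)d=\varrho$, and memoryless contaminations $K_n$ with $\sup_y\|K_n(y,\cdot)-K_\lambda(y,\cdot)\|_{TV}=O(n^{-1/2})$, against which the lower limit of the power is at most $\Pi(\varrho)$.*

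**Proof.** Write $\ell=\ell_{K_\lambda}$. The kernel $K_\lambda$ is informative, and convexity in (3) gives $I(K_\lambda)\le(1-\lambda)I(K)$. Choose a matrix $A$ such that $c=Ad$ attains the minimum defining $I(K_\lambda)$, and put $U=Z+A^TW$. Then $(U-E[U\mid T])\ell$ has covariance $I(K_\lambda)$.

Let $a_0\in\mathbb R^r$, and let $\omega(y,\tilde y)\in\mathbb R^r$ be bounded with $\int\omega(y,\tilde y)K_\lambda(y,d\tilde y)=0$. Consider the submodel indexed by $d$ with
$$c_0=a_0^Td,\qquad c=Ad,\qquad K_n(y,d\tilde y)=\big(1+n^{-1/2}d^T\omega(y,\tilde y)\big)K_\lambda(y,d\tilde y).$$
It is differentiable in quadratic mean. The score of the observed pair is the conditional expectation of the score of $(X,Y,\tilde Y)$, namely
$$(U+a_0)\ell+E[\omega\mid T,\tilde Y].\tag{17}$$
We claim that (17) can be made arbitrarily close in $L^2$ to $(U-E[U\mid T])\ell$.

If $E[X\mid T]$ is affine, equality is obtained with $\omega=0$, by choosing $a_0$ and adding multiples of $\gamma$ to the columns of $A$.

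In the other cases take $a_0=0$. It suffices to show that the functions $E[\omega\mid T,\tilde Y]$, for scalar $\omega$, are dense among the square integrable $\psi(T,\tilde Y)$ with $E[\psi\mid T]=0$. Suppose such a $\psi$ is orthogonal to all of them. Then $E[\psi(T,\tilde y)\mid Y=y]$ is a function of $y$ alone, almost everywhere for the law of $(Y,\tilde Y)$.

The law of $(T,Y,\tilde Y)$ dominates $\lambda$ times the product of the law of $(T,Y)$ and $\varpi$. So $\psi_0(T)=\int\psi(T,\tilde y)\varpi(d\tilde y)$ is well defined, and
$$E[\psi(T,\tilde y)-\psi_0(T)\mid Y]=0\qquad\text{for $\varpi$-almost every }\tilde y.$$
For normal and Poisson responses and integrable $g$,
$$E[g(T)\mid Y]=0\quad\Longrightarrow\quad g(T)=0\ \text{a.s.}\tag{18}$$
In the normal case this follows by Fourier transformation. In the Poisson case it follows from uniqueness of Laplace transforms, since $E[g(T)z^Y]=E[g(T)\exp\{-(1-z)e^T\}]$ for $0<z<1$.

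As $f>0$, the law of $(T,\tilde Y)$ is absolutely continuous with respect to the product of its marginals. Thus $\psi=\psi_0(T)$ almost surely, and $E[\psi\mid T]=0$ forces $\psi=0$. This proves the claim.

We may therefore choose a submodel whose information $I_1$ satisfies $0<I_1\le I(K)$. Along a subsequence, the power functions converge to that of a test of level at most $\alpha_0$ based on one observation from $N(d,I_1^{-1})$ (van der Vaart, 1998, Theorem 15.1). Such an observation can be simulated from $N(d,I(K)^{-1})$. In the latter experiment the chi-square test maximizes the minimum power on $\{d:d^TI(K)d=\varrho\}$, and its power there is $\Pi(\varrho)$. ∎

Since $\lambda$ is arbitrary, no valid test can guarantee more than $\Pi(\varrho)$ on a neighbourhood of $K$, even if it knows $f$ and $G$. By Theorem 7 and Lemma 1(ii), the proposed test attains this value as the neighbourhood shrinks.

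**Corollary 9.** *Assume (A1)–(A4).*

*(i) For every $\epsilon<\epsilon^*$ there is $\sigma_\epsilon>0$ such that the proposed test has asymptotic power at least $\Pi(\sigma_\epsilon|d|^2)$ against (16), uniformly over blind contaminations with budget $\epsilon$.*

*(ii) For $\epsilon>\epsilon^*$ there is a blind contamination with budget $\epsilon$ under which the rejection probabilities of any test under $H_0$ and (16) differ by $o(1)$.*

*(iii) Let $r=1$ and $0<\epsilon<\epsilon^*$, and suppose that the responses are normal or Poisson, or that $E[X\mid T]$ is affine. Among tests of asymptotic level $\alpha_0$ under all blind contaminations with budget $\epsilon$, the maximin asymptotic power against $\theta=\pm d/\sqrt n$ is exactly*
$$\Pi\Big(d^2\min_{K\in\mathcal K_\epsilon}I(K)\Big).$$
*The worst case is taken over the sign, $(c_0,c)$ and these contaminations. The proposed test attains this value for every such $\epsilon$.*

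**Proof.** Part (i) and the attainment in (iii) follow from Theorem 7, Lemma 1 and compactness of $\mathcal K_\epsilon$. Uniformity holds because Theorem 7 allows any sequence of adversaries.

For (ii), replace every response by a null mode $y^*$ of $Y$ whenever the budget permits. With probability tending to one under both hypotheses, the observed data are the pairs $(X_i,y^*)$.

For the upper bound in (iii), mix a minimizing kernel with a small multiple of the identity. The resulting $K$ has $P(\tilde Y\ne Y)<\epsilon$. By convexity, $I(K)$ exceeds the minimum by an arbitrarily small amount. Choose $\lambda$ so that $K_\lambda$ also has $P(\tilde Y\ne Y)<\epsilon$. The contaminations in Theorem 8 then respect the budget with probability tending to one, and may be stopped when it is exhausted. Apply that theorem with $\varrho=d^2I(K)$. ∎

Part (iii) has the form of Huber's (1964) minimax theorem, in which the least favourable contamination minimizes a Fisher information. Here no symmetry is required of the contamination. Seeing the whole response vector gives the adversary no asymptotic advantage over treating the responses one at a time.

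## 5 Application: Poisson Regression Model under Random Design

For Poisson regression $b(t)=e^t$, so all the preceding results apply under (A2)–(A4). The threshold $\epsilon^*$ can be well above one half. For $\beta_0=1$, the intercept in the first experiment of Basu et al. (2018), it tends to $1-e^{2-e}/2\approx0.756$ as $\gamma\to0$. It tends to one as $\beta_0\to\infty$.

Downweighting unlikely responses does not give the same protection. Let $f_P$ be the Poisson mass function, fix a tuning parameter $\alpha>0$, and put
$$\psi_\alpha(y,t)=(y-e^t)f_P^\alpha(y,t)-\sum_z(z-e^t)f_P^{1+\alpha}(z,t),$$
$$w_\alpha(t)=\sum_z(z-e^t)^2f_P^{1+\alpha}(z,t).$$
Let $Z_\alpha$ be the residual from the linear regression of $Z$ on $(1,W)$ with weight $w_\alpha(T)$. By Section 5 of Basu et al. (2018), the $\theta$-component of the influence function of the MDPDE is
$$\{E[w_\alpha(T)Z_\alpha Z_\alpha^T]\}^{-1}Z_\alpha\,\psi_\alpha(y,T).$$
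Suppose a fraction $\epsilon$ of the counts passes through a kernel $K$. The first-order bias is $\epsilon$ times the expectation of this function at $y=\tilde Y\sim K(Y,\cdot)$.

**Theorem 10.** *Assume $H_0$, (A2) and (A4). This bias vanishes for every kernel on the nonnegative integers if and only if $E[Z_\alpha\mid T]=0$.*

**Proof.** Sufficiency holds because $\tilde Y$ and $X$ are independent given $T$.

For necessity, fix $y$ and consider the two kernels that send $y$ to $1$ and to $0$, respectively, and leave all other values unchanged. Subtracting their biases gives
$$E\big[Z_\alpha f_P(y,T)\{\psi_\alpha(1,T)-\psi_\alpha(0,T)\}\big]=0\qquad\text{for every }y.$$
By (18), $E[Z_\alpha\mid T]\{\psi_\alpha(1,T)-\psi_\alpha(0,T)\}=0$. The second factor is analytic in $T$ and equals $e^{-\alpha}$ at $T=0$, so it is almost surely nonzero. ∎

For example, let $W$ be standard normal, let $\gamma\ne0$, and let $Z$ be a treatment indicator with $P(Z=1\mid W)=\Phi(W)$. Conditions (A1)–(A4) hold. Here $E[Z_\alpha\mid T]$ is $\Phi(W)$ minus an affine function of $W$, so it is not zero. For every $\alpha>0$, some blind contamination therefore gives the MDPDE a spurious treatment effect. The proposed test keeps its asymptotic level under all of them, and has the maximin power of Corollary 9(iii).

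## 6 Conclusion and discussions

In a random design, an adversary who cannot see the covariates can remove information but cannot bias a suitable test of $\theta=0$. We have determined the budget at which all information can be removed, and, for normal and Poisson responses, the best power available below that budget. The restriction to hypotheses about the direction of the slopes is natural. In the normal model, the blind map $Y\mapsto c_1+c_2Y$ changes the intercept and the scale of the slopes at will.

The results have limits. The covariates must be recorded correctly and their dimension is fixed. Contamination that uses the conditional means, as in the second set of simulations of Basu et al. (2018), is not blind. The power results require $\gamma\ne0$, although the level bound does not. For binary responses with $E[X\mid T]$ not affine, the level, power and breakdown results hold, but optimality is not claimed. Finally, the bin widths were chosen to simplify the proofs, and the finite-sample power has not been studied numerically.

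## References

Abrevaya, J. and Hausman, J. A. (1999). Semiparametric estimation with mismeasured dependent variables: an application to duration models for unemployment spells. *Annales d'Économie et de Statistique* 55/56, 243–275.

Basu, A., Ghosh, A., Mandal, A., Martin, N. and Pardo, L. (2018). Robust Wald-type tests in GLM with random design based on minimum density power divergence estimators. arXiv:1804.00160.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1012–1016.

Bhatia, K., Jain, P., Kamalaruban, P. and Kar, P. (2017). Consistent robust regression. *Advances in Neural Information Processing Systems* 30.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.* 96, 1022–1030.

Delecroix, M., Härdle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. *J. Multivariate Anal.* 86, 213–226.

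Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *International Conference on Machine Learning*. arXiv:2009.14774.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli* 26, 1139–1170.

Hemerik, J., Goeman, J. J. and Finos, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. *J. R. Stat. Soc. B* 82, 841–864.

Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. *J. Amer. Statist. Assoc.* 89, 897–904.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50, 3388–3414.

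Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.* 17, 1009–1052.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Ann. Statist.* 41, 250–268.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xie, D., Gao, C. and Lafferty, J. (2025). Confidence intervals for linear models with arbitrary noise contamination. arXiv:2511.07605.
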